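\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}

\title{Anderson Acceleration with Truncated Gram--Schmidt\\ Can Cycle from a Density-One Set of Starting Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anderson Acceleration with Truncated Gram--Schmidt, AATGS($m$), stores only $m$ pairs of vectors. Each pair is built from its predecessors, however, so an early secant error need never leave the window. We ask whether this memory can prevent convergence in exact arithmetic, and show that it can do so from nearly all starting points. For every $m\ge3$ we construct a $C^\infty$ strongly convex function, arbitrarily close to $\frac12\|x\|^2$ in any $C^k$ norm, on which AATGS($m$) tends to a cycle of period $m+1$ from an open set of density one at the minimizer. The cycles are explicit, attracting and well conditioned, and they lie where the problem is exactly linear. The restart monitor of AATGS, designed for rounding errors, also bounds this memory. It restores local convergence when it is tested before each step.
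\end{abstract}

\section{Introduction and Motivation}

We consider the equation $f(x)=0$, with $f:\R^n\to\R^n$, and the iteration $x_{j+1}=g(x_j)$, where $g(x)=x+\beta f(x)$. Write $f_j=f(x_j)$ and $\Delta f_j=f_{j+1}-f_j$, and likewise for other sequences. Anderson Acceleration, AA($m$), corrects each step by a least-squares fit to the last $m$ differences $\Delta f_i$ \cite{Anderson}. Tang, Xu, He, Saad and Xi \cite{AATGS} replace these differences by a locally orthogonal sequence. Let $[v,q]=(v,q)/\|q\|^2$ and $j_m=\max\{0,j-m\}$. Their method, AATGS($m$), sets $x_1=x_0+\beta f_0$ and, for $j\ge1$,
\begin{align}
q_j&=\Delta f_{j-1}-\sum_{i=j_m+1}^{j-1}[\Delta f_{j-1},q_i]\,q_i, &
u_j&=\Delta x_{j-1}-\sum_{i=j_m+1}^{j-1}[\Delta f_{j-1},q_i]\,u_i, \label{eq:gs}\\
\bar f_j&=f_j-\sum_{i=j_m+1}^{j}[f_j,q_i]\,q_i, &
x_{j+1}&=x_j-\sum_{i=j_m+1}^{j}[f_j,q_i]\,u_i+\beta\bar f_j. \label{eq:step}
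\end{align}
We omit the normalization of the pairs $(q_j,u_j)$, which does not affect the iterates. The method \emph{breaks down} if $q_j=0$. On symmetric linear problems, AATGS(3) reproduces full-depth AA. The convergence analysis in \cite{AATGS} concerns linear problems, and restarts are introduced there to control floating point errors.

Much more is known about AA($m$). Toth and Kelley \cite{TK} proved convergence for affine contractions, and local convergence for smooth contractions when the coefficients stay bounded. Pollock and Rebholz \cite{PR} obtained one-step bounds under an angle condition on the differences. On the negative side, Mai and Johansson \cite{MJ} found a cycle of AA(1) on a strongly convex function. Quartz, Liu and De Sterck \cite{QLD} showed that AA($m$), $m\ge2$, can escape to infinity from a suitable starting point, however small the Lipschitz constant of $g$. Lerman and Zhang \cite[Proposition S7.2]{LZ} obtained divergence from points arbitrarily near the solution, by choosing among nonunique least-squares minimizers. In these examples the nonlinearity keeps acting on the iteration. This is unavoidable, since AA($m$) forgets each evaluation after $m+1$ steps. For short-term recurrence methods related to AATGS, Wei et al.\ proved local convergence of a modified version \cite{WBL} and of a restarted version \cite{WBLY}.

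AATGS($m$) has no such built-in forgetting, because \eqref{eq:gs} passes the secant error of each pair on to its successors. This suggests a question. \emph{Can AATGS($m$) be defeated, in exact arithmetic, by a nonlinearity that it has already left behind?} We show that it can, and that failure can be the typical outcome. Put $\gamma=1-\beta$ and assume
\begin{equation}\label{eq:cond}
0<\beta<1,\qquad \gamma(\gamma+m-1)>\frac{2m}{m+1}.
\end{equation}
This holds for all $m\ge3$ when $0<\beta\le2/5$, and for each $\beta\in(0,1)$ when $m$ is large. For $m\ge3$ and $n\ge2m-1$, Theorem~\ref{thm:main} gives a $C^\infty$ function $\phi$, arbitrarily close to $\frac12\|x\|^2$, with the following property. If $f=-\nabla\phi$ and $x_0$ is uniformly distributed in a ball of radius $r$ about the minimizer, then AATGS($m$) tends to a nontrivial cycle with probability tending to one as $r\to0$. We know of no earlier example, for AA or a variant of it, in which failure has density one at the solution. Building a function around a prescribed orbit is a familiar device \cite{Dai,QLD}. Here it has to work for nearly all orbits at once, with a perturbation that vanishes to infinite order.

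Section~\ref{sec:cycles} finds the cycles and proves that they attract. Section~\ref{sec:reach} shows how a standard start reaches them. Section~\ref{sec:restart} treats restarts, Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes. Table~\ref{tab:notation} collects the notation.

\begin{table}[htb]
\centering
\begin{tabular}{c|l||c|l}
\toprule
Symbol & Meaning & Symbol & Meaning\\
\midrule
$\gamma$ & $1-\beta$ & $[v,q]$ & $(v,q)/\|q\|^2$\\
$\|\cdot\|$ & Euclidean norm & $d_j$ & secant defect $q_j+u_j$\\
$B_r$ & $\{x:\|x\|<r\}$ & $j^*$ & largest $i\le j$ with $i\equiv1 \pmod m$\\
\bottomrule
\end{tabular}
\caption{Notation. The volume of a set $\Omega$ is written $|\Omega|$.}
\label{tab:notation}
\end{table}

\section{Cycles of AATGS on a Linear Problem}\label{sec:cycles}

In this section $f(x)=-x$, $m\ge2$, $n\ge m+2$ and $0<\beta<1$. The stored pairs are allowed to have come from a different function.

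\subsection{A family of cycles}
The \emph{secant defect} $d_i=q_i+u_i$ vanishes if the pair is exact for $f(x)=-x$. Equations \eqref{eq:gs}--\eqref{eq:step} give
\begin{equation}\label{eq:lin}
f_{j+1}=\gamma\bar f_j+\sum_{i=j-m+1}^{j}[f_j,q_i]\,d_i,\qquad
d_{j+1}=-\sum_{i=j-m+2}^{j}[\Delta f_j,q_i]\,d_i .
\end{equation}
The \emph{state} at step $j$ consists of $f_j$ and the $m$ latest pairs $(q_i,d_i)$. States with nonzero, mutually orthogonal $q_i$ form a manifold $\M$. One step is a map $\Phi$ on $\M$, smooth away from breakdowns. It commutes with isometries and dilations. Multiplying one stored pair by a nonzero scalar does not affect later residuals or pairs.

\begin{proposition}\label{prop:cycle}
Let $a_0,\dots,a_m,b$ be nonzero and mutually orthogonal, with the index of $a_j$ read modulo $m+1$. Put $a=\sum_{i=0}^m a_i$, $c=a+b$ and $h=a+\beta b$. Then
\begin{equation}\label{eq:cycle}
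f_j=c+\gamma a_j,\qquad q_j=\gamma a_j,\qquad d_j=\frac{\gamma h}{m+\gamma}
\end{equation}
is an orbit of $\Phi$ of period $m+1$.
\end{proposition}
\begin{proof}
In the window $[f_j,q_i]=1/\gamma+\delta_{ij}$, and the only $a_i$ missing from it is $a_{j+1}$. Hence $\bar f_j=a_{j+1}+b$ and $f_{j+1}=\gamma(a_{j+1}+b)+h=c+\gamma a_{j+1}$. Orthogonalizing $\Delta f_j=\gamma a_{j+1}-q_j$ gives $q_{j+1}=\gamma a_{j+1}$ and $d_{j+1}=d_j$.
\end{proof}

The state at step $0$ is an injective linear function of $(a_0,\dots,a_m,b)$, since it determines $a_i$ for $i\ne1$, as well as $a_1+b$ and $a_1+\beta b$. These states therefore form a submanifold $\C$ of fixed points of $\Phi^{m+1}$. A cycle is \emph{balanced} if the $a_j=e_j$ are unit vectors, and we then put $X=\beta\|b\|^2$.

\subsection{Stability analysis}
The stability of a balanced cycle is governed by the polynomial
\[
P_X(z)=\gamma(m+\gamma)z^{m+2}+(m-1-X)z^{m+1}+(m+1+\gamma-X)\sum_{i=2}^{m}z^i+(2+\gamma-\gamma X)z+\gamma .
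\]

\begin{lemma}\label{lem:linearized}
Suppose that all zeros of $P_X$ lie in the open unit disc. Then every solution of the linearization of $\Phi$ along the balanced cycle converges to a periodic solution tangent to $\C$.
\end{lemma}
\begin{proof}
Along any orbit define
\[
a_j=q_j/\gamma,\qquad c_j=f_j-q_j,\qquad \tau_{ij}=[\Delta f_j,q_i]+\delta_{ij},\qquad \rho_{ij}=[c_j,a_i].
\]
Here $j-m+2\le i\le j$ for $\tau_{ij}$, and $j-m+1\le i\le j$ for $\rho_{ij}$. On the cycle $\tau_{ij}=0$ and $\rho_{ij}=1$. By \eqref{eq:gs} and \eqref{eq:lin},
\begin{gather}
\Delta c_j=\sum_i\tau_{ij}q_i,\qquad \Delta d_j=-\sum_i\tau_{ij}d_i,\qquad \rho_{i,j+1}-\rho_{ij}=\gamma\tau_{ij},\label{eq:id1}\\
f_{j+1}=\gamma c_j+d_j+\sum_i\rho_{ij}(d_i/\gamma-q_i).\label{eq:id2}
\end{gather}
Write $\rho_i=\rho_{ii}$ and $\rho_i'=\rho_{i,i+m-1}$. When \eqref{eq:id2} is differenced, the terms containing $\tau$ cancel by \eqref{eq:id1}. Since $\Delta f_j=\Delta q_j+\Delta c_j$, we obtain
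\[
\Delta q_j+\sum_i\tau_{ij}q_i=\rho_j(d_j/\gamma-q_j)-\rho'_{j-m}(d_{j-m}/\gamma-q_{j-m}).
\]
Denote first variations by dots, take $j$ large, and put $S_j=\sum_i\dot\tau_{ij}$. As $e_{j-m}=e_{j+1}$, the last identity linearizes to
\begin{equation}\label{eq:var}
\dot a_{j+1}-\dot a_{j-m}=\dot\rho'_{j-m}e_{j+1}-\dot\rho_je_j-\sum_i\dot\tau_{ij}e_i+D_jh,
\end{equation}
where the scalar $D_j$ is defined by
\begin{equation}\label{eq:D}
\gamma(m+\gamma)D_j=\dot\rho_j-\dot\rho'_{j-m}-\sum_{l=j-m}^{j-1}S_l .
\end{equation}

Orthogonality gives $(\dot a_i,e_l)+(e_i,\dot a_l)=0$ for $0<|i-l|<m$. Let $o_j$ be this expression for $i=j$, $l=j-m$. Take the inner product of \eqref{eq:var} with $e_{j-m+1},\dots,e_j$, using $(h,e_i)=1$. This yields
\[
o_{j+1}=D_j,\qquad \dot\tau_{ij}=D_j\ \ (i<j),\qquad \dot\tau_{jj}=D_j+D_{j-1}-\dot\rho_j .
\]
In particular $S_j=(m-1)D_j+D_{j-1}-\dot\rho_j$.

Next, $\rho_{j+1}=[c_{j+1},a_{j+1}]$ and $\rho'_{j-m}=[c_{j-1},a_{j-m}]$, while $\dot c_{j+1}-\dot c_{j-1}\perp e_{j+1}$ by \eqref{eq:id1}. Therefore
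\[
\dot\rho_{j+1}-\dot\rho'_{j-m}=(c-2e_{j+1},\,\dot a_{j+1}-\dot a_{j-m})=-\dot\rho'_{j-m}-\dot\rho_j-S_j+(m-1+X)D_j .
\]
Together with \eqref{eq:id1}, these relations give
\begin{gather*}
\dot\rho_j=XD_{j-1}-D_{j-2},\qquad S_j=(m-1)D_j+(1-X)D_{j-1}+D_{j-2},\\
\dot\rho'_{j-m}=(1-\gamma)\dot\rho_{j-m}+\gamma\sum_{l=j-m-1}^{j-2}D_l .
\end{gather*}
Substitution in \eqref{eq:D} produces a recurrence for $D_j$ with characteristic polynomial $P_X$. Hence $D_j$, $o_j$, $\dot\tau_{ij}$ and $\dot\rho_{ij}$ decay exponentially. By \eqref{eq:id1} and \eqref{eq:var}, $\dot c_j$ and $\dot d_j$ converge, and $\dot a_j$ converges to a sequence of period $m+1$.

For the limiting solution put $\dot b=\dot c-\dot a$. The relations $o_j=0$ and $\dot\rho_j=0$ say that $a_0,\dots,a_m,b$ remain orthogonal to first order. The linearization of \eqref{eq:id2} reads $(1+m/\gamma)\dot d=\dot a+\beta\dot b$. So the limit is a variation of \eqref{eq:cycle}.
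\end{proof}

\begin{lemma}\label{lem:roots}
Under \eqref{eq:cond} there is $X>0$ for which all zeros of $P_X$ lie in the open unit disc.
\end{lemma}
\begin{proof}
Let $\Gamma=\gamma(m+\gamma)$ and $X_*=m+1+\gamma$, and for the moment allow any $\gamma>0$. Then $P_{X_*}(z)=z^{m+1}A(z)-B(z)$, with $A(z)=\Gamma z-2-\gamma$ and $B(z)=(\Gamma-2)z-\gamma$. On the unit circle,
\[
|A(z)|^2-|B(z)|^2=4(\Gamma+\gamma)(1-\operatorname{Re}z).
\]
Thus $z=1$ is the only zero on the circle. It is simple under the second inequality in \eqref{eq:cond}, because
\[
P_{X_*}'(1)=(m+1)\gamma(\gamma+m-1)-2m>0 .
\]
For $\gamma=2$ the zero of $A$ is inside the disc. The maximum principle, applied to $B/(z^{m+1}A)$ on $|z|\ge1$, then excludes zeros of $P_{X_*}$ with $|z|>1$. As $\gamma$ varies in the interval where $P'_{X_*}(1)>0$, no zero of $P_{X_*}(z)/(z-1)$ meets the circle, so all of them stay inside. Finally, $P_X(1)=(m+\gamma)(X_*-X)$. Taking $X$ slightly below $X_*$ moves the zero at $1$ inside as well.
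\end{proof}

From now on we assume \eqref{eq:cond} and fix a balanced cycle with this value of $X$.

\begin{theorem}\label{thm:attract}
Every orbit of $\Phi$ that starts sufficiently near this cycle avoids breakdown, stays within any prescribed distance of it, and converges to a cycle of the form \eqref{eq:cycle}.
\end{theorem}
\begin{proof}
Choose local coordinates $(y,z)$ on $\M$ in which $\C=\{z=0\}$, and let $(y^+,z^+)$ be the image under $\Phi^{m+1}$. By Lemma~\ref{lem:linearized}, $\partial z^+/\partial z$ has spectral radius less than one at the base point. Since $\C$ is fixed pointwise, there are a norm and $\vartheta<1$ such that $\|z^+\|\le\vartheta\|z\|$ and $\|y^+-y\|\le C\|z\|$ near that point. Summing a geometric series proves the claim.
\end{proof}

\subsection{Entering the cycle}
On the cycle every pair has a defect. The construction in Section~\ref{sec:reach} requires an entry state whose oldest pair has none. Put
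\[
\hat d=\frac{h}{m+\gamma},\qquad z_i=\gamma e_i-\hat d,\qquad \theta=\frac{\gamma}{2+\gamma},\qquad s=\gamma-\theta .
\]

\begin{lemma}\label{lem:entry}
Let $m\ge3$. Consider the state with residual $f^*=c+\theta e_2-e_1+(1+s)e_0$ whose pairs $(q,d)$ are, from oldest to newest,
\[
(e_2-e_1,\,0),\quad (e_3,\,\hat d-\theta z_2),\quad (e_4,\hat d),\ \dots,\ (e_{m+1},\hat d).
\]
Two steps later it lies on the balanced cycle, up to the scaling of its pairs.
\end{lemma}
\begin{proof}
Write \eqref{eq:lin} as $f_{j+1}=\gamma f_j-\sum_i[f_j,q_i](\gamma q_i-d_i)$. Note that $Z:=\sum_{i=0}^mz_i=-\beta(c+\hat d)$ and $\beta+\theta+s=1$. The coefficients $[f^*,q_i]$ are $s/\gamma,1,\dots,1,2+s$. The next residual is therefore
\[
f_1=\gamma f^*-s(e_2-e_1)-\bigl(Z-z_1-(1-\theta)z_2+(1+s)z_0\bigr)=c+\theta e_2+se_1 .
\]
As $f_1-f^*=(1+s)(e_1-e_0)$, the new pair is $(1+s)(e_1,\hat d)$. Then
\[
f_2=\gamma f_1-\bigl(Z-(1-\theta)z_2+sz_1\bigr)=c+\gamma e_2 .
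\]
As $f_2-f_1=s(e_2-e_1)$, the new pair is $s(e_2,\hat d)$. Both exceptional pairs have now left the window.
\end{proof}

Let $\omega^*=(e_2-e_1)/\sqrt2$. We normalize the pairs $(q,u)$ of this \emph{entry state} and split them along $\omega^*$. The oldest is $(\omega^*,-\omega^*)$. We write the others, and the residual, as
\[
(q_i^*,\ \mu_i^*\omega^*+v_i^*)\quad(1\le i<m),\qquad f^*=-t^*\omega^*+\xi^*,
\]
where $q_i^*,v_i^*,\xi^*\perp\omega^*$. Along the orbit of the entry state, $\|f_j\|$ takes only three positive values $N_1,N_2,N_3$.

\section{Reaching the Cycles from a Standard Start}\label{sec:reach}

Let $m\ge3$ and $n\ge2m-1$. We first design one run, treating the $f_j$ as free data. Its iterates move toward the origin along an axis, at widely separated distances. Meanwhile, much smaller transverse components assemble the entry state. We then realize copies of this run, along nearly all axes, by one potential.

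\subsection{Stretched coordinates}
Given a unit vector $\omega$ and $\sigma>0$, write $v=v^\parallel\omega+\sigma v^\perp$ with $v^\perp\perp\omega$, and identify $v$ with $(v^\parallel,v^\perp)$. Call a step $j$ \emph{axial} if $j\equiv1\pmod m$, and \emph{transverse} otherwise. For transverse $i$, the relation $q_i\perp q_{i^*}$ reads
\begin{equation}\label{eq:ell}
q_i^\parallel=-\sigma^2\ell_i,\qquad \ell_i=(q_i^\perp,q_{i^*}^\perp)/q_{i^*}^\parallel .
\end{equation}
Consequently
\begin{equation}\label{eq:coef}
[v,q_i]=\frac{v^\parallel q_i^\parallel+\sigma^2(v^\perp,q_i^\perp)}{(q_i^\parallel)^2+\sigma^2\|q_i^\perp\|^2}\quad(i\text{ axial}),\qquad
[v,q_i]=\frac{(v^\perp,q_i^\perp)-\ell_iv^\parallel}{\|q_i^\perp\|^2+\sigma^2\ell_i^2}\quad(i\text{ transverse}).
\end{equation}
With these coefficients, \eqref{eq:gs}--\eqref{eq:step} also make sense at $\sigma=0$. We call this case the \emph{limit scheme}. A finite run is \emph{regular} if $q_i^\parallel\ne0$ for axial $i$ and $q_i^\perp\ne0$ for transverse $i$. Near a regular run, all quantities depend smoothly on $\sigma$, $x_0$ and the $f_j$, including at $\sigma=0$. The limit scheme commutes with $(v^\parallel,v^\perp)\mapsto(\varrho v^\parallel,Rv^\perp)$ whenever $\varrho>0$ and $R$ is a positive multiple of an isometry.

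In the limit scheme write $x_j=(t_j,y_j)$ and $f_j=(T_j,\xi_j)$, with transverse parts in $\R^{n-1}\cong(\omega^*)^\perp$. Put $p_j=\Delta\xi_{j-1}$. We use runs satisfying
\begin{equation}\label{eq:struct}
\begin{gathered}
p_j=0,\ \ \Delta T_{j-1}\ne0\quad(j\text{ axial}),\qquad p_j\ne0\quad(j\text{ transverse}),\\
p_i\perp p_j\quad(0<|i-j|<m).
\end{gathered}
\end{equation}
By induction, $q_j=(\Delta T_{j-1},0)$ at axial steps and $q_j=(0,p_j)$ at transverse steps. Such runs are thus regular. Let $W_j$ be the set of transverse indices in $(j_m,j]$, and define
\[
\lambda_i=[\xi_i,p_i]\quad(i\text{ transverse}),\qquad r_j=T_j/\Delta T_{j^*-1}.
\]
Then $[f_j,q_{j^*}]=r_j$, and $[f_j,q_i]=\lambda_i$ for $i\in W_j$. With $v_j=u_j^\perp$, the transverse part of the scheme is $\Delta y_0=\beta\xi_0$ and
\begin{equation}\label{eq:trans}
\begin{gathered}
v_j=\Delta y_{j-1}\quad(j\text{ axial}),\qquad v_j=\Delta y_{j-1}-(r_j-r_{j-1})v_{j^*}\quad(j\text{ transverse}),\\
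\Delta y_j=\beta\xi_j-r_jv_{j^*}-\sum_{i\in W_j}\lambda_i(v_i+\beta p_i).
\end{gathered}
\end{equation}
For the axial part let $E_j=t_j+T_j$, the axial deviation from $f(x)=-x$. For axial $j$ put $\alpha_j=\Delta E_{j-1}/\Delta T_{j-1}$ and $\mu_j=0$, so that $u_j^\parallel=(\alpha_j-1)q_j^\parallel$. For transverse $j$ put $\mu_j=u_j^\parallel$. Then $\Delta t_0=\beta T_0$ and, for $j\ge1$,
\begin{align}
\mu_j&=\Delta E_{j-1}-\alpha_{j^*}\Delta T_{j-1},\tag{A$_j$}\\
t_{j+1}&=E_j-\alpha_{j^*}T_j-\sum_{i\in W_j}\lambda_i\mu_i.\tag{B$_j$}
\end{align}
The two parts interact only through the scalars $\lambda_i$ and $r_j$.

\subsection{A model run}
We first solve an idealized form of \eqref{eq:trans}, in which
\begin{equation}\label{eq:ideal}
\xi_0=\xi_1=-y_1,\qquad r_1=-\gamma/\beta,\qquad r_j=0\quad(j\ge2).
\end{equation}
In this form a transverse step may be \emph{active}, with $p_j\ne0$ and $\lambda_j=[\xi_j,p_j]$. It may also be \emph{silent}, with $p_j=0$ and $\lambda_j$ chosen freely. A silent step with $\lambda_j=1$ is \emph{idle}. Two distinct transverse steps are \emph{neighbors} if $|i-j|<m$, so each has at most $m-2$ neighbors on either side.

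\begin{lemma}\label{lem:ideal}
There is a multiple $K\ge3m$ of $m$, depending only on $m$, such that for each $\delta>0$ the idealized recursion has a solution up to step $K$ with the following properties.
\begin{enumerate}
\item[(i)] Steps $2,\dots,m$ are silent with $\lambda_j=0$, and $\lambda_j\ne0$ for transverse $j$ with $m<j\le K-m$.
\item[(ii)] The last $m-1$ steps are active, with $p_{K^*+i}=q_i^*$. No other active steps are neighbors.
\item[(iii)] A silent step that is not idle has $\xi_j\ne0$ and no active neighbor.
\item[(iv)] $\xi_K$ and $-y_K$ are within $\delta$ of $\xi^*$, and each $v_{K^*+i}$ is within $\delta$ of $v_i^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\xi_0\ne0$. In this proof we renumber the transverse steps as $l=1,2,\dots$ and put $A_l=\lambda_l(v_l+\beta p_l)$, with $A_l=0$ for $l\le0$. By \eqref{eq:trans} and \eqref{eq:ideal},
\[
v_l=\beta\xi_{l-1}-\sum_{i=l-m+1}^{l-1}A_i,\qquad y_1=0,\qquad y_l=y_{l-1}+n_lv_l\quad(l\ge2).
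\]
Here $n_l=2$ if an axial step intervenes, that is, if $l\equiv1\pmod{m-1}$, and $n_l=1$ otherwise.

Keep $m$ cells, indexed modulo $m$. Before step $l$, cell $l$ holds $v_l$, and cell $i$ holds $A_i$ for $l-m<i<l$. Their sum is $\beta\xi_{l-1}$. Step $l$ adds $\beta p_l$ to cell $l$ and then moves the fraction $1-\lambda_l$ of its content to cell $l+1$. An idle step changes no cell.

Define a \emph{block} to consist of $m$ idle steps, an active step $l$ with $\lambda_l\ne0$, then $m-1$ idle steps, and a silent step with $\lambda_{l+m}=1/\lambda_l$. The last step undoes the transfer made at step $l$. The net effect on the cells is to add $\beta p_l$ to cell $l$. The temporary transfer changes $v_{l+1}$ and $v_{l+m}$ by opposite amounts, and $n_{l+1}=n_{l+m}$. Hence $y$ also ends the block as if no transfer had occurred.

The schedule begins with the $m-1$ silent steps in (i), followed by $m+1$ blocks with increments $\hat p_0,\dots,\hat p_m$. Next come at least $m$ idle steps, enough to make the total a multiple of $m-1$. The $m-1$ active steps in (ii) complete it.

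Blocks have length $2m+1$, so successive blocks act on successive cells, and $\hat p_0$ and $\hat p_m$ act on the same cell. The cells and $y$ just before the last $m-1$ steps are therefore given by an affine function of $(\hat p_0,\dots,\hat p_m)$. This function is bijective. Indeed, a change that leaves the cells fixed must add some vector to $\hat p_0$ and subtract it from $\hat p_m$, and this shifts $y$ by a positive multiple of that vector.

Suitable cells and $y$ give equality in (iv). To see this, note that $\xi^*$ and the $q_i^*$ determine $\xi_l$ and $\lambda_l$ in the last $m-1$ steps. The targets $v_i^*$ then determine $m-1$ cells in succession, the required sum determines the remaining cell, and the target $-\xi^*$ determines $y$.

Finally, the blocks require $(\hat p_i,\xi_0+\hat p_0+\dots+\hat p_i)\ne0$ for all $i$. An arbitrarily small perturbation of the $\hat p_i$ achieves this, and it also gives (iii).
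\end{proof}

Next we solve the axial equations. The numbers $\lambda_2,\dots,\lambda_m$ are among the unknowns.

\begin{lemma}\label{lem:axial}
Fix $k\ge2$. For transverse $j$ with $m<j\le K-m$, let $\lambda_j$ depend on $\epsilon>0$ and have a nonzero limit as $\epsilon\to0$. Prescribe
\[
t_j=\epsilon^{j-1}\ \ (2\le j\le m+1),\qquad t_j=t_{j-1}^{\,k+1}\ \ (m+1<j<K),\qquad t_K=0 .
\]
For small $\epsilon$ the axial equations have a solution with $E_1=E_K=\alpha_{K^*}=0$ and $\mu_j=0$ for $j>K-m$. As $\epsilon\to0$, it satisfies
\[
t_0\to1/\gamma,\quad t_1\to1,\quad E_0\to0,\quad E_j=O(t_j^k)\ \ (2\le j<K),\quad \lambda_2,\dots,\lambda_m\to0 .
\]
Moreover $\Delta T_{j-1}\ne0$ at axial steps, $\alpha_j\to0$, $r_1\to-\gamma/\beta$, and $r_j\to0$ for $2\le j\le K$.
\end{lemma}
\begin{proof}
Work backward for $j=K,\dots,m+2$. Equation (A$_j$), in the form
\[
(1-\alpha_{j^*})\Delta E_{j-1}=\mu_j-\alpha_{j^*}\Delta t_{j-1},
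\]
gives $E_{j-1}$. Then (B$_{j-1}$) gives $\alpha_{j-m}$ if $j$ is axial, and the product $\lambda_{j-m}\mu_{j-m}$ if $j$ is transverse. We claim that these three quantities are $O(t_j)$, $O(t_j/t_{j-1})$ and $O(t_j)$, respectively.

Suppose this holds at the later indices. Then $E_j$ and $\mu_j$ are $O(t_j)$. So is $\alpha_{j^*}$, since it is zero or $O(t_{j^*+m-1}^k)$, and $j^*+m-1\ge j$. Hence $E_{j-1}=O(t_j)$, and $T_{j-1}\sim-t_{j-1}$. All known terms of (B$_{j-1}$) are $O(t_j)$, which proves the claim. For $2\le i\le m$, only the products $\lambda_i\mu_i=O(t_{m+2})$ have been fixed so far.

Now (A$_{m+1}$) gives $E_m=O(t_{m+2})$, and (B$_m$) gives $\alpha_1=\epsilon+O(t_{m+1}^k)$. For $2\le j<m$, equation (B$_j$) gives
\[
(1-\alpha_1)E_j=t_{j+1}-\alpha_1t_j+\sum_{i\in W_j}\lambda_i\mu_i=O(t_{m+1}^k).
\]
We satisfy (B$_1$) by taking $E_1=0$ and $t_1=t_2/\alpha_1$. For $2\le j\le m$, equation (A$_j$) defines $\mu_j\sim-t_j$. The known products then define $\lambda_j=O(t_{m+2}/t_j)\to0$. Finally, (A$_1$) and $\Delta t_0=\beta T_0$ give
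\[
T_0=\frac{(1-\alpha_1)T_1}{\gamma-\alpha_1}\to-\frac1\gamma,\qquad t_0=t_1-\beta T_0\to\frac1\gamma .
\]
The remaining assertions follow from $\Delta T_0\to\beta/\gamma$ and $\Delta T_{j-1}\sim t_{j-1}$ for $j\ge2$.
\end{proof}

For a run with $f_K=-x_K$, collect the final axial components in
\[
\Theta=(t_K,\ u^\parallel_{K^*+1},\dots,u_K^\parallel)\in\R^m .
\]

\begin{proposition}\label{prop:model}
Given $k\ge2$ and $\delta>0$, for all small $\epsilon$ there is a regular run of the limit scheme, up to step $K$, such that:
\begin{enumerate}
\item[(a)] its $t_j$ and $E_j$ are as in Lemma~\ref{lem:axial}, and $f_1=-x_1$, $f_K=-x_K$;
\item[(b)] $\Theta=0$ and $u_{K^*}^\parallel=-q_{K^*}^\parallel$;
\item[(c)] $\xi_K$, $q^\perp_{K^*+i}$ and $u^\perp_{K^*+i}$ are within $\delta$ of $\xi^*$, $q_i^*$ and $v_i^*$;
\item[(d)] the derivative of $\Theta$ with respect to $f_{K-m},\dots,f_{K-1}$, with $f_K=-x_K$ imposed, is surjective.
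\end{enumerate}
\end{proposition}
\begin{proof}
Take a solution from Lemma~\ref{lem:ideal} with a tolerance much smaller than $\delta$. Keep $\xi_m$ and the active increments. We replace each silent step by a nonzero increment of norm at most $\epsilon$.

Proceed forward through the silent steps $j>m$. We need $p_j$ to be orthogonal to its active neighbors and to the neighbors already chosen, and to satisfy
\[
(p_j,\xi_{j-1})=(\lambda_j-1)\|p_j\|^2 .
\]
At an idle step these are at most $2m-3<n-1$ homogeneous linear conditions, so they have small nonzero solutions. At any other silent step, property (iii) leaves only the $m-2$ preceding increments. They are mutually orthogonal, and the projection of $\xi_{j-1}$ on their span is $\sum\lambda_ip_i=O(\epsilon)$. So $\xi_{j-1}$ has a nonzero component in their orthogonal complement, which has dimension at least two. There the displayed equation defines a sphere through $0$, which contains arbitrarily small nonzero vectors.

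The $\lambda_j$ of the active steps converge to their ideal values as $\epsilon\to0$. We may thus apply Lemma~\ref{lem:axial}, which supplies the axial data and $\lambda_2,\dots,\lambda_m$. Now choose $p_m,\dots,p_2$ backward. Each must be orthogonal to its later neighbors and satisfy $(p_j,\xi_j)=\lambda_j\|p_j\|^2$. The projection of $\xi_j$ on those neighbors is $\sum(\lambda_i-1)p_i=O(\epsilon)$. As before, we get a sphere or hyperplane through $0$, and hence small nonzero solutions.

Put $\xi_0=\xi_1$, $y_1=-\xi_1$ and $y_0=y_1-\beta\xi_0$. This defines a run satisfying \eqref{eq:struct}. The solution of \eqref{eq:trans} is a polynomial in the $\xi_j$, $\lambda_j$ and $r_j$, so it converges to the ideal solution.

Finally, replace $\xi_K$ by the nearby vector $-y_K$. This subtracts from the last pair small multiples of the pairs $K^*+1,\dots,K-1$, and changes $q_K^\perp$ slightly. In particular,
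\[
u_K^\parallel=\mu_K-\sum_{K^*<i<K}[\Delta\xi_{K-1},p_i]\,\mu_i ,
\]
with $\mu_K$ given by (A$_K$). Properties (a)--(c) follow.

For (d), vary only $T_{K-m},\dots,T_{K-1}$. This is equivalent to varying $E_{K-m},\dots,E_{K-1}$, since $t_j$ depends only on earlier data. It suffices to prove that the resulting $m\times m$ derivative is injective. Suppose $\dot\Theta=0$. Then $\dot t_K=0$ and $\dot\mu_j=0$ for $j>K-m$. As $\dot E_K=T_K=\alpha_{K^*}=0$, equations (A$_j$) give
\[
\dot E_j=\dot\alpha_{K^*}T_j\qquad(K-m\le j<K).
\]
Now (B$_{K-1}$) gives $\lambda_{K-m}\dot\mu_{K-m}=0$, and (A$_{K-m}$) gives $(1-\alpha_{K^*-m})\dot E_{K-m}=0$. Since $T_{K-m}\ne0$, we get $\dot\alpha_{K^*}=0$. So every $\dot E_j$ vanishes.
\end{proof}

\subsection{Construction of the objective function}
Call $x_0$ \emph{trapped} if AATGS($m$) started at $x_0$ never breaks down, $f(x)=-x$ on an open set containing all but finitely many iterates, and the states converge to a cycle \eqref{eq:cycle}. The next lemma traps most of an annulus. To do so with a gradient field, we use the fact that the sphere is conformally flat.

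\begin{lemma}\label{lem:annulus}
Let $\A=\{R_1<\|x\|<R_2\}$ with $\gamma R_2<R_1$, and let $k\ge2$ and $\delta>0$. There exist
\begin{itemize}
\item a finite union $\K\subset\A$ of closed balls with $|\A\setminus\K|\le\delta|\A|$,
\item a union $\T\subset B_\delta$ of at most $K+1$ dilates of $\A$,
\item a function $\psi\in C_c^\infty(\A\cup\T)$ with $\|\psi\|_{C^k}\le\delta$, and a number $\zeta>0$,
\end{itemize}
with the following property. If a continuous $f$ equals $-x+\nabla\psi(x)$ on $\T$, and differs from it by at most $\zeta$ on $\A\cup\gamma\A$, then every point of $\K$ is trapped.
\end{lemma}
\begin{proof}
Choose a closed annulus $\A'\subset\A$ with $|\A\setminus\A'|<\delta|\A|/2$, and $\chi\in C_c^\infty(\A)$ equal to $1$ near $\A'$. By Theorem~\ref{thm:attract} and Lemma~\ref{lem:entry}, the entry state has an open neighborhood $\mathcal U$ in $\M$ whose orbits converge to cycles, with all residual norms as close as we wish to $N_1$, $N_2$ or $N_3$. We choose it so that each of these residuals, multiplied by the norm of any point of $\A'$, lies in $N_1\A\cup N_2\A\cup N_3\A$. Take the run of Proposition~\ref{prop:model}, with a tolerance small relative to $\mathcal U$.

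\emph{The radial part.} Put $J=\{0,2,3,\dots,K-1\}$, $s_j=t_j/t_0$ and $\kappa_j=E_j/t_j$, and define
\[
\psi_{\rm rad}(x)=\tfrac12\|x\|^2\sum_{j\in J}\kappa_j\,\chi(x/s_j).
\]
The $j$-th term has $C^k$ norm $O(|\kappa_j|s_j^{2-k})$. This is $O(t_j)$ for $j\ge2$ and $O(|E_0|)$ for $j=0$. Fix $\epsilon$ so small that $\|\psi_{\rm rad}\|_{C^k}<\delta/2$, the annuli $\gamma\A$ and $s_j\A$ ($j\in J$) are disjoint, $s_1\A'\subset\gamma\A$, and $s_j\A\subset B_\delta$ for $j\ge2$.

\emph{The local part.} Fix $x^\circ=\varrho^\circ t_0\omega^\circ\in\A'$, with $\|\omega^\circ\|=1$ and $\varrho^\circ>0$. Let $\pi$ be a stereographic chart of the unit sphere about $\omega^\circ$, scaled so that its differential at $\omega^\circ$ is an isometry. Let $R_\omega:\R^{n-1}\to\omega^\perp$ be the adjoint of its differential at $\omega$. By conformality, $R_\omega$ is a positive multiple of an isometry. For $j\in J$ put $\nu_j=(\xi_j+(1-\kappa_j)y_j)/t_j$. Near $s_jx^\circ$, add to $\psi_{\rm rad}$ the function
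\begin{equation}\label{eq:local}
\sigma\|x\|^2\bigl(\nu_j,\pi(x/\|x\|)\bigr)+\tfrac12\sigma\hat\kappa_j\|x\|^2+\sigma^2(\hat\nu_j,x).
\end{equation}
The parameters $\hat\kappa_j\in\R$ and $\hat\nu_j\perp\omega^\circ$ will be chosen below.

Use stretched coordinates about a direction $\omega$ near $\omega^\circ$. In them the resulting map $f=-x+\nabla\psi$ is smooth in $\sigma$ up to $\sigma=0$, where it equals
\[
f(t,y)=\bigl((\kappa_j-1)t,\ (\kappa_j-1)y+tR_\omega\nu_j\bigr).
\]
Start at $x_0=\varrho\,(t_0,R_\omega y_0)$, with $\varrho$ near $\varrho^\circ$. Use this formula for $f$ at step $j\in J$, and $f=-x$ at steps $1$ and $K$. By the choice of $\kappa_j$ and $\nu_j$, the run at $\sigma=0$ is exactly the image of the model run under $(t,y)\mapsto\varrho\,(t,R_\omega y)$. The run is therefore smooth in $(\varrho,\omega,\sigma)$, and $\Theta$ vanishes identically at $\sigma=0$. Hence $\Theta/\sigma$ extends continuously to $\sigma=0$.

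At $(\varrho^\circ,\omega^\circ)$, the last two terms of \eqref{eq:local} add to $f_j$ an arbitrary vector of order $\sigma$, in stretched coordinates. Since $x_j$ depends only on earlier data, they produce any first-order variation of $f_{K-m},\dots,f_{K-1}$. By (d), we can choose the parameters so that
\[
\Theta/\sigma=\varrho^\circ(t^*,\mu_1^*,\dots,\mu_{m-1}^*)\quad\text{at }(\varrho^\circ,\omega^\circ,0).
\]

Return to ordinary coordinates at step $K$. Divide $f_K$ and the transverse pairs by $\sigma\varrho^\circ$, and divide the axial pair by $q_{K^*}^\parallel$. The resulting state extends continuously to $\sigma=0$. By \eqref{eq:ell}, (b), (c) and the last display, its value at $(\varrho^\circ,\omega^\circ,0)$ lies in $\mathcal U$, up to an isometry. The same then holds for all nearby $(\varrho,\omega,\sigma)$.

At $\sigma=0$ the starting point is $\varrho t_0\omega$, so $(\varrho,\omega)$ are local coordinates for it, uniformly for small $\sigma$. We conclude that $x^\circ$ has a neighborhood $V$, \emph{independent of $\sigma$}, with the following property. For all small $\sigma>0$ and all $x_0\in V$, we have $x_j=s_jx_0+O(\sigma)$ for $j<K$, and the normalized state at step $K$ lies in $\mathcal U$. Under the linear dynamics, all iterates from step $K$ on lie in the three annuli $(\sigma N_i/t_0)\A$.

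\emph{Gluing.} By Vitali's covering theorem there are finitely many disjoint closed balls in $\A'$, each inside some such $V$, that cover all but $\delta|\A|/2$ of its volume. Let $\K$ be their union. The dilates of these balls by the factors $s_j$, $j\in J$, are pairwise disjoint. We may therefore cut off the functions \eqref{eq:local} around these dilates, with disjoint supports in the annuli $s_j\A$ and with cutoffs independent of $\sigma$. Adding them to $\psi_{\rm rad}$ defines $\psi$, and $\|\psi-\psi_{\rm rad}\|_{C^k}=O(\sigma)$.

Let $\T$ consist of the annuli $s_j\A$, $2\le j<K$, and the three annuli above. Fix $\sigma$ small. Then $\psi$ vanishes on these three annuli and near $x_1$, and the formulas used for $f$ are valid at every step. So each point of $\K$ is trapped. Only $K$ steps precede the entry into the open set $\mathcal U$, and $\K$ is compact. Continuity therefore gives the tolerance $\zeta$.
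\end{proof}

\begin{theorem}\label{thm:main}
Let $m\ge3$ and $n\ge2m-1$, and let $\beta$ satisfy \eqref{eq:cond}. For every $k\ge2$ and $0<\delta<1/n$ there is $\psi\in C_c^\infty(\R^n)$, vanishing to infinite order at $0$, with $\|\psi\|_{C^k}\le\delta$ and the following property. The function $\phi(x)=\frac12\|x\|^2-\psi(x)$ is strongly convex with minimizer $0$. For $f=-\nabla\phi$ there is an open set $\Omega$ of trapped starting points with
\[
\lim_{r\to0}\frac{|\Omega\cap B_r|}{|B_r|}=1 .
\]
In particular, from every $x_0\in\Omega$, AATGS($m$) is well defined for all $j$ and $\|f_j\|$ stays bounded away from zero for large $j$.
\end{theorem}
\begin{proof}
Consider the annuli $\A_l=\{1/(l+1)<\|x\|<1/l\}$, for integers $l>\gamma/\beta$, in order of increasing $l$. Skip $\A_l$ if $\A_l\cup\gamma\A_l$ meets a set $\T_{l'}$ constructed earlier. Otherwise apply Lemma~\ref{lem:annulus} to $\A_l$, with order $k+l$ and tolerance $\delta_l$, to obtain $\K_l$, $\T_l$, $\psi_l$ and $\zeta_l$. Let $Z_l$ be the union of the annuli $\A_i$ that meet $\T_l\cup\gamma^{-1}\T_l$.

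Choose $\delta_l$ so small that $\delta_l\le2^{-l}\delta$ and $\sqrt n\,\delta_l\le2^{-l}\zeta_{l'}$ for all earlier $l'$. Require also that $\T_l\cup Z_l$ lie within half the inner radius of $\A_l$ and of every earlier $\T_{l'}\cup Z_{l'}$.

The series $\psi=\sum\psi_l$ converges in every $C^i$ norm. Each term vanishes near $0$, so all derivatives of $\psi$ vanish at $0$. Also $\|\psi\|_{C^k}\le\delta$, which gives strong convexity. On $\T_l$ all terms other than $\psi_l$ vanish. On $\A_l\cup\gamma\A_l$ the earlier terms vanish, and the later ones change $f$ by at most $\zeta_l$. Hence every point of $\K_l$ is trapped. Let $\Omega$ be the union of the interiors of the $\K_l$.

It remains to estimate the complement. Since $\delta_l\to0$, the sets $\A_l\setminus\K_l$ occupy a volume $o(|B_r|)$ in $B_r$. Each skipped annulus lies in some $Z_l$. The annuli forming $Z_l$ have smaller logarithmic width than $\A_l$. So $Z_l$ is contained in $2(K+1)$ annuli of logarithmic width at most $3/l$. It follows that $|Z_l\cap B_r|\le(C/l)|B_r|$ for all $r$, where $C$ depends only on $m$ and $n$.

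Let $l(r)$ be the first index for which $Z_l$ meets $B_r$. The $i$-th subsequent set lies in $B_{r/2^i}$. The skipped annuli thus occupy at most $(2C/l(r))|B_r|$ in $B_r$. Each $Z_l$ is bounded away from $0$, so $l(r)\to\infty$ as $r\to0$.
\end{proof}

Multiplying $\phi$ by a constant has the same effect on the iterates as multiplying $\beta$ by it. Thus no fixed mixing parameter $\beta>0$ is safe for all smooth strongly convex functions, even those with condition number arbitrarily close to one.

\section{Restarting AATGS}\label{sec:restart}

The restart monitor of \cite{AATGS}, with its constant set to one, reads in our normalization
\[
\|q_j\|\,w_j=\|\Delta x_{j-1}\|_\infty+\sum_i\bigl|[\Delta f_{j-1},q_i]\bigr|\,\|q_i\|\,w_i ,
\]
where the sum runs over the pairs used in \eqref{eq:gs}. It was derived as a bound on rounding errors, but it bounds the secant defects too. In \cite{AATGS} the test $w_j>\eta$ follows the step. We move it forward: if $q_j=0$ or $w_j>\eta$, all pairs are discarded \emph{before} $x_{j+1}$ is computed. The following perturbation argument is of a standard kind; compare \cite{WBLY}.

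\begin{proposition}\label{prop:restart}
Let $f$ be $C^1$ near a zero $x^*$, with $J=f'(x^*)$ and $\|I+\beta J\|<\hat c<1$. For any $m$ and any finite $\eta$, this restarted method satisfies $\|f_{j+1}\|\le\hat c\|f_j\|$ for all $j$, provided $x_0$ is sufficiently close to $x^*$.
\end{proposition}
\begin{proof}
Work in a ball about $x^*$ on which $\|f'-J\|\le\delta$. Induction in \eqref{eq:gs} gives $\|q_i-Ju_i\|\le\delta\sqrt n\,w_i\|q_i\|$. By \eqref{eq:step},
\[
f_j+J\Delta x_j=(I+\beta J)\bar f_j+\sum_i[f_j,q_i](q_i-Ju_i).
\]
All pairs in use have $w_i\le\eta$, so this vector has norm at most $(\|I+\beta J\|+\delta\eta\sqrt{mn})\|f_j\|$. For small $\delta$ we get $\|\Delta x_j\|\le2\|J^{-1}\|\|f_j\|$, and then
\[
\|f_{j+1}\|\le\bigl(\|I+\beta J\|+\delta\eta\sqrt{mn}+2\delta\|J^{-1}\|\bigr)\|f_j\|\le\hat c\|f_j\| .
\]
The step lengths are bounded by a geometric series. By induction, the iterates stay in the ball if $\|f_0\|$ is small and $x_0$ is near its center.
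\end{proof}

For the functions of Theorem~\ref{thm:main}, with $\delta$ small in terms of $\eta$, the ball may be taken to be $\R^n$. The restarted method then converges from every starting point, while the unrestarted one fails on a set of density one.

\section{An Example}\label{sec:example}

Take $m=3$, $\beta=1/4$ and $f(x)=-x$ on $\R^5$. Let $e_0,\dots,e_4$ be the standard basis and $\mathbf 1$ the vector of ones. A balanced cycle with $b=4e_4$, multiplied by $20$, is
\[
f_j=20\cdot\mathbf 1+60e_4+15e_{j\bmod4},\qquad q_j=15e_{j\bmod4},\qquad u_j=4\cdot\mathbf 1-q_j .
\]
The coefficients in \eqref{eq:step} are $4/3$, $4/3$ and $7/3$ at every step. Here $X=4$ and
\[
16P_X(z)=45z^5-32z^4+12z^3+12z^2-4z+12 .
\]
The Schur--Cohn coefficients of this polynomial have moduli approximately $0.27$, $0.11$, $0.29$, $0.46$ and $0.62$, so Theorem~\ref{thm:attract} applies to this cycle.

The usual signs of trouble are absent. The least-squares matrix is orthogonal after normalization, and the coefficients are bounded. Each difference $\Delta f_{j-1}$ makes an angle of $45^\circ$ with the span against which it is orthogonalized. The monitor does grow, but only linearly, with $w_j=w_{j-1}+1$. By contrast, AA($m$) satisfies $\|f_{j+1}\|\le\gamma\|f_j\|$ once its window and its next iterate lie where $f(x)=-x$. It can have no such cycle.

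\section{Conclusion}\label{sec:conclusion}

A finite window does not give AATGS a finite memory. An inherited secant defect can sustain an attracting cycle on the simplest linear problem. A perturbation that vanishes to infinite order can steer a density-one set of starting points into such cycles. Restarts, or some other control of the defects, are therefore needed even in exact arithmetic.

The function in Theorem~\ref{thm:main} is specially constructed, and its cycles are far closer to the minimizer than the corresponding starting points. The theorem rules out local convergence results for the unrestarted method, including results for random starting points. It does not say how often cycling occurs in applications. For $m=2$ we have proved that attracting cycles exist, but not that a standard start reaches them. We also leave open whether failure on a set of density one is possible when $\gamma$ is too small for \eqref{eq:cond}.

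\end{document}
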